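# A short convergence proof for the primal-dual algorithm under inf-sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk, Tran and Syga proved that the primal-dual algorithm for a weakly convex composite problem converges when the Lagrangian is inf-sharp and the starting point lies within an explicit distance of the saddle points. We give a short, self-contained proof based on a single iteration: it either lands on a saddle point or reduces the distance to the saddle points by a fixed amount. The iterates are therefore eventually constant. The proof keeps the original stepsizes and radius, holds in Hilbert spaces, and covers both orders of the updates.

## 1. Introduction

This note concerns the saddle point problem

$$
\min_{x\in X}\max_{y\in Y}\; f(x)+\langle Lx,y\rangle-g^*(y). \tag{1}
$$

Here $L:X\to Y$ is a bounded linear operator between real Hilbert spaces. The functions $f$ and $g$ are proper and lower semicontinuous (lsc), $f$ is weakly convex, and $g$ is convex with conjugate $g^*$. Problem (1) is the Lagrangian form of minimizing $f+g\circ L$.

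For convex $f$, a standard method for (1) is that of Chambolle and Pock (2011). For weakly convex problems, Shumaylov et al. (2024) and Tapia-Riera et al. (2026) study its convergence to critical points, using conditions of Kurdyka–Łojasiewicz type. Bednarczuk and Tran (2026) analyze a variant with a different proximal update.

The closest work is Bednarczuk, Tran and Syga (2024), cited below as [BTS]. They introduce inf-sharpness and use it to prove convergence to a saddle point from an explicit neighbourhood [BTS, Theorems 2 and 3]. Their proof first derives an energy estimate through a sum rule for proximal subdifferentials. It then establishes invariance of the neighbourhood, geometric decay of the distance to the saddle points, summability of the steps, and the Cauchy property.

Our contribution is to deduce these two theorems from the one-step inequality

$$
D_{n+1}\le\max\{0,\;D_n-\delta\}, \tag{2}
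$$

where $D_n$ is a weighted distance from the $n$-th iterate to the saddle points and $\delta>0$ does not depend on $n$. The algorithm thus stops after finitely many iterations, so there is no series to sum and no limit point to construct. No subdifferential calculus is needed either. Finite termination was observed in [BTS, Example 6] and attributed there to the particular proximal operator. By (2), it always occurs under the hypotheses of their theorems.

We retain one ingredient of [BTS], the energy estimate, and prove it directly in the weighted form (6). The additional observation is that a step ending outside the set of saddle points cannot be short. This is the classical mechanism behind finite termination of the proximal point method; see Rockafellar (1976), Ferris (1991), and Burke and Ferris (1993). Its weakly convex form (7) adapts the computation in Davis et al. (2018, Lemma 2.1).

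Sections 2 and 3 contain the definitions and one elementary lemma. Section 4 proves (2) when the dual variable is updated first, and Section 5 obtains the other order by exchanging the variables. Section 6 gives examples. We do not treat the separate result [BTS, Theorem 4], which assumes sharpness of the primal objective instead.

## 2. Preliminaries

**Definition 1 (Weak convexity).** Let $\rho\ge0$. A function $F:X\to(-\infty,+\infty]$ is *$\rho$-weakly convex* if, for all $a,b\in X$ and $t\in(0,1)$,

$$
F((1-t)a+tb)\le(1-t)F(a)+tF(b)+t(1-t)\frac\rho2\|a-b\|^2 .
$$

Suppose that $F$ is also proper and lsc, and that $\gamma>0$ satisfies $\gamma\rho<1$. Then $F+\frac1{2\gamma}\|\cdot-c\|^2$ is proper, lsc and strongly convex. Its unique minimizer is denoted by $\operatorname{prox}_{\gamma F}(c)$. We include the proof of the following standard inequality.

**Lemma 1.** *If $a=\operatorname{prox}_{\gamma F}(c)$ and $b\in\operatorname{dom}F$, then*

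$$
F(a)-F(b)\le\frac1\gamma\langle c-a,a-b\rangle+\frac\rho2\|a-b\|^2 .
$$

**Proof.** Compare the minimizer $a$ with $(1-t)a+tb$ and use Definition 1:

$$
0\le t\big(F(b)-F(a)\big)+t(1-t)\frac\rho2\|a-b\|^2+\frac t\gamma\langle c-a,a-b\rangle+\frac{t^2}{2\gamma}\|a-b\|^2 .
$$

Divide by $t$ and let $t\downarrow0$. ∎

## 3. The Lagrangian and inf-sharpness

It is convenient to treat the two variables symmetrically. Let $f:X\to(-\infty,+\infty]$ and $h:Y\to(-\infty,+\infty]$ be proper, lsc and weakly convex, with moduli $\rho_f$ and $\rho_h$. On $C=\operatorname{dom}f\times\operatorname{dom}h$, define

$$
\mathcal L(x,y)=f(x)+\langle Lx,y\rangle-h(y).
$$

Problem (1) is the case $h=g^*$, $\rho_h=0$.

A pair $(x^*,y^*)\in C$ is a *saddle point* if $\mathcal L(x^*,y)\le\mathcal L(x^*,y^*)\le\mathcal L(x,y^*)$ for all $(x,y)\in C$. Equivalently,

$$
(\forall(x,y)\in C)\qquad f(x^*)+h(y^*)+\langle Lx^*,y\rangle-\langle Lx,y^*\rangle\le f(x)+h(y).
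$$

The left-hand side is lsc in $(x^*,y^*)\in X\times Y$, so the set $S$ of saddle points is closed. We write $\operatorname{dist}$ for the distance in the product norm $(\|x\|^2+\|y\|^2)^{1/2}$.

**Definition 2 (Inf-sharpness, [BTS, Definition 5]).** The Lagrangian is *inf-sharp* with constant $\mu>0$ if $S\ne\emptyset$ and, for all $(x,y)\in C$ and $(x^*,y^*)\in S$,

$$
\mathcal L(x,y^*)-\mathcal L(x^*,y)\ge\mu\operatorname{dist}((x,y),S). \tag{3}
$$

The infimum of the left-hand side over $S$ is the modified gap function of [BTS]. Outside $C$ that function equals $+\infty$, so restricting (3) to $C$ changes nothing.

## 4. Primal-dual algorithm with the dual update first

**Algorithm 1.** Choose $z_0=(x_0,y_0)\in X\times Y$, $\theta\in[0,1]$, and $\sigma,\tau>0$ with $\sigma\rho_f<1$ and $\tau\rho_h<1$. For $n\ge0$, define $z_{n+1}=(x_{n+1},y_{n+1})$ by

$$
\begin{aligned}
y_{n+1}&=\operatorname{prox}_{\tau h}(y_n+\tau Lx_n),\\
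\bar y_{n+1}&=y_{n+1}+\theta(y_{n+1}-y_n),\\
x_{n+1}&=\operatorname{prox}_{\sigma f}(x_n-\sigma L^*\bar y_{n+1}).
\end{aligned}
$$

As is customary for this method, we use the inner product weighted by the stepsizes:

$$
\langle(x,y),(x',y')\rangle_M=\frac{\langle x,x'\rangle}\sigma+\frac{\langle y,y'\rangle}\tau,
\qquad D_n=\inf_{z^*\in S}\|z_n-z^*\|_M .
$$

Put

$$
\kappa=\sqrt{\sigma\tau}\,\|L\|,\qquad
\lambda=\max\{\sigma\rho_f+\theta\kappa,\ \tau\rho_h+\kappa\},\qquad
m=\min\{\sigma,\tau\},\qquad \nu=\mu\sqrt m. \tag{4}
$$

Comparing the two norms gives

$$
\sqrt m\,D_n\le\operatorname{dist}(z_n,S). \tag{5}
$$

The next two estimates come from one inequality, tested at saddle points nearly closest to $z_n$ and to $z_{n+1}$, respectively.

**Proposition 1.** *Let $\mathcal L$ be inf-sharp with constant $\mu$, let $\lambda<1$, and let $(z_n)$ be generated by Algorithm 1. Then, for every $n\ge0$,*

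$$
(1-\lambda)D_{n+1}^2+2\nu D_{n+1}+(1-\kappa)\|z_n-z_{n+1}\|_M^2\le D_n^2 . \tag{6}
$$

*If $D_{n+1}>0$, then also*

$$
(1+\kappa)\|z_n-z_{n+1}\|_M\ge\nu-\frac\lambda2D_{n+1}. \tag{7}
$$

**Proof.** Take $z^*=(x^*,y^*)\in S$ and write

$$
w=(u,v)=z_n-z_{n+1},\qquad e=(p,q)=z_{n+1}-z^*.
$$

Lemma 1, applied to the two updates, gives

$$
\begin{aligned}
f(x_{n+1})-f(x^*)&\le\tfrac1\sigma\langle u,p\rangle-\langle Lp,\,y_{n+1}-\theta v\rangle+\tfrac{\rho_f}2\|p\|^2,\\
h(y_{n+1})-h(y^*)&\le\tfrac1\tau\langle v,q\rangle+\langle L(x_{n+1}+u),\,q\rangle+\tfrac{\rho_h}2\|q\|^2 .
\end{aligned}
$$

Sum these and add $\langle Lp,y_{n+1}\rangle-\langle Lx_{n+1},q\rangle$ to both sides. The left-hand side becomes $\mathcal L(x_{n+1},y^*)-\mathcal L(x^*,y_{n+1})$, which is at least $\nu D_{n+1}$ by (3) and (5). The coupling terms on the right reduce to $\langle Lu,q\rangle+\theta\langle Lp,v\rangle$. In terms of the weighted lengths

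$$
U=\frac{\|u\|}{\sqrt\sigma},\qquad V=\frac{\|v\|}{\sqrt\tau},\qquad P=\frac{\|p\|}{\sqrt\sigma},\qquad Q=\frac{\|q\|}{\sqrt\tau},
$$

we obtain

$$
2\nu D_{n+1}\le2\langle w,e\rangle_M+2\kappa(UQ+\theta VP)+\sigma\rho_fP^2+\tau\rho_hQ^2 . \tag{8}
$$

Since $2UQ\le U^2+Q^2$, $2VP\le V^2+P^2$ and $w+e=z_n-z^*$, inequality (8) implies

$$
\begin{aligned}
2\nu D_{n+1}&\le2\langle w,e\rangle_M+\kappa\|w\|_M^2+\lambda\|e\|_M^2\\
&=\|z_n-z^*\|_M^2-(1-\kappa)\|w\|_M^2-(1-\lambda)\|e\|_M^2 .
\end{aligned}
$$

Using $\|e\|_M\ge D_{n+1}$ and taking the infimum over $z^*\in S$ proves (6).

By the Cauchy–Schwarz inequality, (8) also implies

$$
2\nu D_{n+1}\le2(1+\kappa)\|w\|_M\|e\|_M+\lambda\|e\|_M^2 .
$$

Taking the infimum over $z^*\in S$ replaces $\|e\|_M$ by $D_{n+1}$. Division by $2D_{n+1}$ proves (7). ∎

**Theorem 1.** *Let $\mathcal L$ be inf-sharp with constant $\mu$, and let $(z_n)$ be generated by Algorithm 1. Assume that $\lambda<1$ and $\lambda D_0<2\nu$, and put*

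$$
\eta=\nu-\frac\lambda2D_0,\qquad \delta=\frac{\sqrt{1-\kappa}}{1+\kappa}\,\eta .
$$

*Then (2) holds for every $n\ge0$. Moreover, $z_n=z_N\in S$ for all $n\ge N=\lceil D_0/\delta\rceil$.*

**Proof.** Since $\kappa\le\lambda<1$, we have $0<\delta\le\eta$. The function $\varphi(t)=(1-\lambda)t^2+2\nu t$ is strictly increasing on $[0,\infty)$ and satisfies $\varphi(t)\ge t^2+2\eta t$ on $[0,D_0]$.

Assume inductively that $D_n\le D_0$. By (6), $\varphi(D_{n+1})\le D_0^2\le\varphi(D_0)$, so $D_{n+1}\le D_0$. If $D_{n+1}>0$, then (7) gives $(1-\kappa)\|z_n-z_{n+1}\|_M^2\ge\delta^2$, and (6) yields

$$
D_n^2\ \ge\ D_{n+1}^2+2\eta D_{n+1}+\delta^2\ \ge\ (D_{n+1}+\delta)^2 .
$$

This proves (2). Hence $D_n=0$ for $n\ge N$. For these $n$, we have $z_n\in S$ because $S$ is closed, and $z_{n+1}=z_n$ by (6). ∎

To recover the theorem of [BTS], it remains to compare constants. In (9) and (10), a zero denominator means that the radius is infinite.

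**Corollary 1 ([BTS, Theorem 2]).** *Let $f$ be proper, lsc and $\rho$-weakly convex, let $g$ be proper, lsc and convex, and let the Lagrangian of (1) be inf-sharp with constant $\mu$. Run Algorithm 1 with $h=g^*$ and stepsizes such that $\kappa=\sqrt{\sigma\tau}\|L\|<1$ and $\sigma\rho+\theta\kappa<1$. If*

$$
\operatorname{dist}(z_0,S)<\frac{\mu}{\max\{\frac1{2\sigma},\frac1{2\tau}\}-A},
\qquad
A=\min\Big\{\frac{1-\kappa}{2\tau},\ \frac{1-\sigma\rho-\theta\kappa}{2\sigma}\Big\}, \tag{9}
$$

*then $(z_n)$ converges in norm to a saddle point.*

**Proof.** Here $\lambda=\max\{\sigma\rho+\theta\kappa,\kappa\}<1$. The smaller numerator in $A$ is $1-\lambda>0$, so $A\le(1-\lambda)/(2m)$. The denominator of the radius is therefore at least $\lambda/(2m)$. Thus (9) gives $\lambda\operatorname{dist}(z_0,S)<2m\mu$, and (5) gives $\lambda D_0<2\nu$. By Theorem 1, the sequence is eventually equal to one saddle point. ∎

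## 5. Primal-dual algorithm with the primal update first

**Algorithm 2.** With the same input as Algorithm 1, define

$$
\begin{aligned}
x_{n+1}&=\operatorname{prox}_{\sigma f}(x_n-\sigma L^*y_n),\\
\bar x_{n+1}&=x_{n+1}+\theta(x_{n+1}-x_n),\\
y_{n+1}&=\operatorname{prox}_{\tau h}(y_n+\tau L\bar x_{n+1}).
\end{aligned}
$$

Because Theorem 1 allows both functions to be weakly convex, this algorithm requires no new estimate.

**Corollary 2 ([BTS, Theorem 3]).** *Let $f$, $g$ and the Lagrangian be as in Corollary 1. Run Algorithm 2 with $h=g^*$ and stepsizes such that $\sigma\rho+\kappa<1$. If*

$$
\operatorname{dist}(z_0,S)<\frac{\mu}{\max\{\frac1{2\sigma},\frac1{2\tau}\}-A_1},
\qquad
A_1=\min\Big\{\frac{1-\theta\kappa}{2\tau},\ \frac{1-\sigma\rho-\kappa}{2\sigma}\Big\}, \tag{10}
$$

*then $(z_n)$ converges in norm to a saddle point.*

**Proof.** Algorithm 2 is Algorithm 1, with $\sigma$ and $\tau$ exchanged, applied to

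$$
\widetilde{\mathcal L}(y,x)=-\mathcal L(x,y)=h(y)+\langle-L^*y,x\rangle-f(x).
$$

The exchange preserves the saddle points, condition (3), and the quantities $\kappa$, $m$, $\nu$ and $D_n$. The constant $\lambda$ in (4) becomes $\max\{\theta\kappa,\sigma\rho+\kappa\}=\sigma\rho+\kappa<1$. Since $A_1\le(1-\lambda)/(2m)$, conditions (10) and (5) give $\lambda D_0<2\nu$. Theorem 1 again shows that the sequence is eventually equal to one saddle point. ∎

**Remark 1.** The primal update of [BTS, Algorithm 2] is printed with $\tau L^*y_n$ in place of $\sigma L^*y_n$. We treat this as a misprint, since the theorem would otherwise fail. Indeed, take $X=Y=\mathbb R$, $L=1$, $f(x)=|x|-cx$ and $g^*(y)=|y-c|$. Then $S=\{(0,c)\}$ and (3) holds with $\mu=1$. The printed iteration map is continuous and does not fix $(0,c)$ when $|c|\,|\sigma-\tau|>\sigma$, so no trajectory converges to that point.

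## 6. Examples

In all three examples, $X=Y=\mathbb R$ and (3) holds with $\mu=1$.

**Example 1 (Theorem 1 can give a larger region).** Consider $\mathcal L(x,y)=|x|+xy-|y|$ with $\sigma=3/4$, $\tau=1/4$ and $\theta=1$, as in [BTS, Example 6]. Then $S=\{(0,0)\}$, $\lambda=\sqrt3/4$ and $\nu=1/2$. Condition (9) describes a disc of radius about $0.62$. Theorem 1 gives finite termination throughout the ellipse $x_0^2+3y_0^2<4$.

**Example 2 (Equality in (2)).** Let $\mathcal L(x,y)=|x|-|y|$, $\sigma=\tau$ and $y_0=0$. Then $\kappa=\lambda=0$, $\delta=\sqrt\sigma$ and $D_n=|x_n|/\sqrt\sigma$. Since $|x_{n+1}|=\max\{0,|x_n|-\sigma\}$, equality holds in (2), and exactly $N$ iterations are needed.

**Example 3 (The initial condition must be strict).** Let $\mathcal L(x,y)=|x^2-1|-|y|$ and $\sigma=\tau<1/2$. Then $S=\{(\pm1,0)\}$, $\rho_f=2$, $\lambda=2\sigma$ and $\nu=\sqrt\sigma$. The starting point $z_0=(0,0)$ satisfies $\lambda D_0=2\nu$. It is fixed by both algorithms but is not a saddle point.

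## References

Bednarczuk, E.M., Tran, T.H., 2026. Primal-dual algorithms for abstract convex functions with respect to quadratic functions. arXiv:2601.07076.

[BTS] Bednarczuk, E.M., Tran, T.H., Syga, M., 2024. Primal-dual algorithm for weakly convex functions under sharpness conditions. arXiv:2410.20977. Journal version: *European Journal of Operational Research* 334 (2026), 735–750. All numbering and comparisons above refer to the arXiv version.

Burke, J.V., Ferris, M.C., 1993. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization* 31, 1340–1359.

Chambolle, A., Pock, T., 2011. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision* 40, 120–145.

Davis, D., Drusvyatskiy, D., MacPhee, K.J., Paquette, C., 2018. Subgradient methods for sharp weakly convex functions. arXiv:1803.02461.

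Ferris, M.C., 1991. Finite termination of the proximal point algorithm. *Mathematical Programming* 50, 359–366.

Rockafellar, R.T., 1976. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14, 877–898.

Shumaylov, Z., Budd, J., Mukherjee, S., Schönlieb, C.-B., 2024. Weakly convex regularisers for inverse problems: convergence of critical points and primal-dual optimisation. *Proceedings of Machine Learning Research* 235, 45286–45314.

Tapia-Riera, G., Castera, C., Papadakis, N., 2026. On the Chambolle–Pock method for weakly convex-strongly concave problems. arXiv:2612.33527.
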